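# Best possible conditions for strict local Pareto minima in terms of lower and upper directional derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the strongest necessary condition and the weakest sufficient condition for a strict local Pareto minimum of order $m$ that can be stated through the componentwise lower and upper directional derivatives, of all orders, used by Rahmo and Studniarski (2012) [1]. This is done for continuous problems in $\mathbb R^n$ with finitely many active inequality constraints and a closed constraint set. For unconstrained problems, the same conditions remain best possible among locally Lipschitz objectives and among convex objectives. For unconstrained problems with $2\le p\le n$ continuous objectives, we also show that the minimizers which these derivatives can certify form a set of Hausdorff dimension at most $n-1$, and that this bound cannot be lowered below $n/2$.

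## 1. Introduction

Studniarski [2] characterized strict local minima of order $m$ of a scalar function by a lower directional derivative. Jiménez [3,4] carried the notion over to multiobjective problems and gave conditions involving the derivatives of the individual objectives. Rahmo and Studniarski [1] defined lower and upper derivatives of vector functions, which are computed componentwise. Their necessary condition [1, Theorem 11] uses the upper derivative and their sufficient condition [1, Theorem 15] uses the lower one. The two meet when the derivative exists [1, Theorem 17]. The approach was later extended to polyhedral ordering cones (J. Appl. Anal., 2018, doi:10.1515/jaa-2018-0005). Scalarizing first, by a maximum or an oriented distance (see [5]), avoids the gap, but requires the joint behavior of the objectives.

We determine how much of the gap can be closed with the derivatives of [1]. The necessary condition can be strengthened: in directions interior to the constraint set, any one upper derivative may be replaced by the lower one. For continuous problems in $\mathbb R^n$ with finitely many active inequalities, the resulting condition is best possible, even if derivatives of all orders are allowed (Theorem 7). The sufficient condition is already best possible once the constraints are tested by lower derivatives of all orders (Theorem 9). Without constraints, neither Lipschitz continuity nor convexity permits a further gain. The conditions themselves are easy to verify. The work lies in the constructions proving their optimality, which to our knowledge has not been established before.

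Section 7 then bounds the set of minimizers that any sufficient condition of this kind can detect in a continuous unconstrained problem. This set can have positive measure only if there are at least $n+1$ objectives. Nevertheless, with two objectives its dimension can be arbitrarily close to $n/2$.

## 2. Lower and upper derivatives of scalar functions

Let $\Sigma$ be the Euclidean unit sphere in $\mathbb R^n$. In Sections 2–6 the base point is $0$, and all functions to be differentiated are real-valued on $\mathbb R^n$ and vanish at $0$. For a positive integer $r$, put
$$
\underline d^r\varphi(y):=\liminf_{(t,v)\to(0^+,y)}\frac{\varphi(tv)}{t^r},\qquad
\overline d^r\varphi(y):=\limsup_{(t,v)\to(0^+,y)}\frac{\varphi(tv)}{t^r}.
$$
These functions are positively homogeneous of degree $r$. The first is lower semicontinuous and the second is upper semicontinuous. Their values lie in $[-\infty,\infty]$, which we equip with the metric $|\arctan a-\arctan b|$. If $d$ stands for either derivative, then
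$$
\pm d^r\varphi(y)>0\ \Longrightarrow\ d^s\varphi(y)=\pm\infty\quad\text{for all } s>r. \tag{1}
$$

We say that $x\to0$ *in direction* $y\in\Sigma$ if $x\to0$, $x\ne0$ and $x/\|x\|\to y$. The derivatives at $y$ are the lower and upper limits of $\varphi(x)/\|x\|^r$ under this convergence. Their values at $y=0$ carry no further information: $\overline d^r\varphi(0)$ is $\infty$ if $\overline d^r\varphi$ takes the value $\infty$ on $\Sigma$, and is $0$ otherwise, and similarly for $\underline d^r\varphi(0)$.

For $F\subset\mathbb R^n$, let $T(F)$ be the closed set of directions in which sequences from $F$ tend to $0$, and let $K(F):=\{0\}\cup\mathbb R_+T(F)$. By compactness of $\Sigma$,
$$
\operatorname{dist}(x,K(F))=o(\|x\|)\quad\text{as } x\to0,\ x\in F. \tag{2}
$$

We write $a_+:=\max\{a,0\}$ and $\omega(t):=\int_0^te^{-1/s}\,ds$. The function $\omega$ is increasing and strictly convex. Adding $\omega(\|x\|)$ to a function changes none of its derivatives.

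**Definition 1.** We write $\psi\prec\varphi$ if $\underline d^r\varphi\le\underline d^r\psi$ and $\overline d^r\psi\le\overline d^r\varphi$ on $\Sigma$ for all $r$. We write $\psi\sim\varphi$ if all these inequalities are equalities.

**Proposition 2.**

(a) If $\psi_0,\psi_1\prec\varphi$ and $\min\{\psi_0,\psi_1\}\le\psi\le\max\{\psi_0,\psi_1\}$ near $0$, then $\psi\prec\varphi$.

(b) For each $\varphi$ there is a countable set $Y\subset\Sigma$ with the following property. If $\psi\prec\varphi$ and the lower (upper) derivatives of $\psi$ and $\varphi$ agree on $Y$, then they agree on $\Sigma$.

(c) If $T(F)$ is covered by finitely many closed sets $B_l\subset\Sigma$, then near $0$ the set $F\setminus\{0\}$ is covered by sets $F^l$ with $T(F^l)\subset B_l$.

(d) Let $V_\nu\not\ni0$ be disjoint closed balls with centers $z_\nu\to0$ and radii at most $\|z_\nu\|^2$. Suppose that the oscillation of $\psi$ on $V_\nu$ is at most $\omega(\|z_\nu\|)$. If $\tilde\psi=\psi$ outside the interiors of these balls, then $\psi\prec\tilde\psi$.

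**Proof.** (a) Lower limits commute with finite minima, and upper limits commute with finite maxima.

(b) The graph of $y\mapsto(\underline d^r\varphi(y),\overline d^r\varphi(y))_{r\ge1}$ over $\Sigma$ is a separable metrizable space. Let $Y$ be the projection of a countable dense subset. Given $y$, choose $y_\nu\in Y$ converging to $y$ in this graph. Then
$$
\underline d^r\psi(y)\le\liminf_\nu\underline d^r\psi(y_\nu)=\lim_\nu\underline d^r\varphi(y_\nu)=\underline d^r\varphi(y).
$$
The upper derivatives are treated symmetrically.

(c) Let $B:=\bigcup_lB_l$. If $B$ is empty, then $F\setminus\{0\}$ misses a neighborhood of $0$. Otherwise, put $x\in F\setminus\{0\}$ into $F^l$ when $x/\|x\|$ has the same distance from $B_l$ as from $B$.

(d) In a sequence tending to $0$ in a given direction, replace each point of a ball $V_\nu$ by a boundary point of that ball. This preserves the direction and any limit of $\psi(x)/\|x\|^r$. On the new sequence, $\tilde\psi=\psi$. $\square$

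When finitely many functions are considered, $Y$ denotes the union of their sets from (b).

## 3. Lipschitz and convex functions with prescribed derivatives

In this section, $\mathcal F$ is either the class of locally Lipschitz functions or the class of finite convex functions on $\mathbb R^n$. We first raise or lower a function without leaving the range allowed by its derivatives.

**Proposition 3.** Let $\varphi\in\mathcal F$, and let $m$ be a positive integer.

(a) Let $0<\beta\le1$ and $F\subset\mathbb R^n$, and suppose that $\overline d^m\varphi\ge\beta$ on $T(F)$. Then there is $\psi\in\mathcal F$ such that $\psi\prec\varphi$, $\psi\ge\varphi$, and $\psi(x)\ge\frac\beta2\|x\|^m$ for $x\in F$ near $0$.

(b) Let $e\in\Sigma$ and $\underline d^m\varphi(e)\le0$. Then there is $\psi\in\mathcal F$ such that $\psi\prec\varphi$ and $\limsup_{t\to0^+}\psi(te)/t^m\le0$.

**Proof for Lipschitz functions.** Let $\ell$ be a Lipschitz constant of $\varphi$ near $0$, and put $M:=\ell+1$. Both first-order derivatives of $\varphi$ are $\ell$-Lipschitz.

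(a) We may assume $0\in F$. Put
$$
\zeta(x):=\tfrac\beta2\|x\|^m-M\operatorname{dist}(x,F),\qquad\psi:=\max\{\varphi,\zeta\}.
$$
We need only show that $\overline d^r\zeta(y)\le\overline d^r\varphi(y)$ for all $r$ and $y\in\Sigma$. For $y\in T(F)$, this follows from $\zeta(x)\le\frac\beta2\|x\|^m$ and (1).

Otherwise, let $\delta:=\operatorname{dist}(y,K(F))>0$. Put $c:=\beta/2$ if $m=1$ and $c:=0$ if $m>1$. On $K(F)$ we have $\overline d^1\varphi\ge c\|\cdot\|$. Together with (2), this gives
$$
\overline d^1\zeta(y)\le c-M\delta<c-(c+\ell)\delta\le\overline d^1\varphi(y).
$$
Either the leftmost term is negative or the rightmost term is positive, so (1) settles the higher orders.

(b) Put $\zeta(x):=\|x\|^{m+1/2}+M\operatorname{dist}(x,\mathbb R_+e)$ and $\psi:=\min\{\varphi,\zeta\}$. We have $\underline d^r\zeta(e)\ge0\ge\underline d^r\varphi(e)$ for $r\le m$, and $\underline d^r\zeta(e)=\infty$ for $r>m$. For $y\in\Sigma\setminus\{e\}$, let $\delta:=\operatorname{dist}(y,\mathbb R_+e)>0$. Then $\underline d^1\zeta(y)=M\delta>\underline d^1\varphi(y)$, and the higher derivatives of $\zeta$ at $y$ are $\infty$. Hence $\psi\prec\varphi$. $\square$

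**Proof for convex functions.** Both first-order derivatives equal the ordinary directional derivative $h$, which is sublinear and satisfies $h\le\varphi$. If $m=1$, then $\psi=\varphi$ works in both parts. Let $m\ge2$.

For part (a), use (2) to choose a bounded nondecreasing function $\varepsilon\ge0$ with $\varepsilon(0^+)=0$ and $\operatorname{dist}(x,K(F))\le\varepsilon(\|x\|)\|x\|$ on $F$. Then $\rho(t):=\int_0^{2t}\varepsilon(s)\,ds$ is convex and nondecreasing, $\rho(t)=o(t)$, and
$$
\operatorname{dist}(x,K(F))\le\rho(\|x\|)\quad\text{for } x\in F. \tag{3}
$$

*Case 1: $h(y_0)<0$ for some $y_0$.* If $h(y)=0$, then $h(y+sy_0)<0<h(y-sy_0)$ for $s>0$. By (1) and semicontinuity, $\underline d^r\varphi(y)=-\infty$ and $\overline d^r\varphi(y)=\infty$ for $r\ge2$. Where $h(y)\neq0$, (1) applies directly. Thus $h$ determines all the derivatives.

In (a), we have $h\ge0$ on $K(F)$, and we take $\psi(x):=\varphi(x)+\ell\rho(\|x\|)+\|x\|^2$, where $\ell$ is the Lipschitz constant of $h$. In (b), we take $\psi:=h$.

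*Case 2: $h\ge0$.* Now $\varphi\ge0$. For $0<\lambda<1$ and $w=(1-\lambda)y+\lambda z$, convexity gives
$$
\varphi(t(w+u))\le(1-\lambda)\varphi(t(y+u))+\lambda\varphi(t(z+u)).
$$
Dividing by $t^r$ and letting $(t,u)\to(0^+,0)$, we see that $\overline d^r\varphi$ is convex and that
$$
\underline d^r\varphi(w)\le(1-\lambda)\underline d^r\varphi(y)+\lambda\overline d^r\varphi(z). \tag{4}
$$
Let $U_r$ equal $\overline d^r\varphi$ off the origin, with $U_r(0):=0$. By homogeneity and nonnegativity, $U_r$ is still convex. For $r\ge2$, define the finite convex function
$$
\Phi_r(x):=\inf_z\{U_r(z)+\|x-z\|^{r-1/2}\}.
$$
Then $0\le\Phi_r(x)\le\min\{U_r(x),\|x\|^{r-1/2}\}$. We claim that
$$
\overline d^s\Phi_r\le\overline d^s\varphi\quad\text{on }\Sigma\text{ for all } s. \tag{5}
$$
For $s<r$, the left side vanishes. For $s=r$, use the upper semicontinuity of $U_r$ off the origin. If $s>r$ and $\overline d^s\varphi(y)<\infty$, then $\overline d^s\varphi$ is finite near $y$. By (1), $U_r$, and hence $\Phi_r$, vanishes on a conical neighborhood of $y$. This proves (5).

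(a) Let $\mu:=m/(m-\frac12)>1$ and $R(t):=\rho(t)+t^\mu$. Put
$$
\zeta(x):=\max_{\|w\|\le1}\Phi_m(x+R(\|x\|)w),\qquad\psi:=\max\{\varphi,\zeta\}.
$$
The function $\max_{\|w\|\le1}\Phi_m(x+sw)$ is convex in $(x,s)$ and nondecreasing in $s\ge0$, so $\zeta$ is convex. Since $R(t)=o(t)$, the functions $\zeta$ and $\Phi_m$ have the same upper derivatives on $\Sigma$. Thus $\psi\prec\varphi$ by (5).

Let $x\in F\setminus\{0\}$ be small, and put $c:=\frac\beta2\|x\|^m$. By (3), there is $x'\in K(F)$ with $\|x-x'\|\le\rho(\|x\|)$. Then $U_m(x')\ge\beta\|x'\|^m\ge c$. Separate $x'$ from the convex set $Q:=\{U_m<c\}$: there is a unit vector $\xi$ with $\langle\xi,z-x'\rangle\le0$ for $z\in Q$. The point $x'':=x'+\|x\|^\mu\xi$ has distance at least $\|x\|^\mu$ from $Q$. Therefore
$$
\zeta(x)\ge\Phi_m(x'')\ge\min\{c,\|x\|^m\}=c.
$$

(b) By (1), $\underline d^r\varphi(e)=0$ for $r\le m$. Put
$$
\varphi^*:=\max\{\varphi,\Phi_2,\dots,\Phi_m\},\qquad
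\psi(x):=\min_{s\ge0}\{\varphi^*(x-se)+s^{m+1/2}\}.
$$
Then $\psi$ is convex, $0\le\psi\le\varphi^*$, and $\psi(te)\le t^{m+1/2}$. By (5), its upper derivatives do not exceed those of $\varphi$. It remains to show that $\underline d^r\psi\ge\underline d^r\varphi$.

For $r=1$, we have $\varphi^*(x-se)\ge h(x-se)\ge h(x)$, because $h(e)=0$. Hence $\psi\ge h$.

For $2\le r\le m$, apply (4) to the points $se/(1-\lambda)$ and $z/\lambda$, and let $\lambda\to1$. This gives $\underline d^r\varphi(z+se)\le U_r(z)$ for $z\neq0$ and $s\ge0$. The same inequality is immediate for $z=0$. Since $\varphi^*\ge\Phi_r$, we obtain
$$
\frac{\psi(tv)}{t^r}\ge\inf_z\{\underline d^r\varphi(z)+t^{-1/2}\|v-z\|^{r-1/2}\}.
$$
The function $\underline d^r\varphi$ is nonnegative and lower semicontinuous. So the lower limit of the right side as $(t,v)\to(0^+,y)$ is at least $\underline d^r\varphi(y)$.

For $r>m$, take any sequence $(t,v)\to(0^+,y)$ along which $\psi(tv)/t^r$ has a finite limit. The minimizing values of $s$ satisfy $s^{m+1/2}=O(t^r)$, so $s=o(t)$. Since $\psi(tv)\ge\varphi(tv-se)$, the limit is at least $\underline d^r\varphi(y)$. $\square$

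We next restore the exact derivatives, treating one function at a time on widely separated annuli. Splicing on annuli is familiar from the construction of subharmonic functions with prescribed limit sets; see Azarin [6].

**Proposition 4.** Let $\varphi_k,\psi_k\in\mathcal F$ and $\psi_k\prec\varphi_k$ for $k=1,\dots,p$, and let $e\in\Sigma$. There are $\tilde\varphi_k\in\mathcal F$ with $\tilde\varphi_k\sim\varphi_k$ such that:

(a) at each point of the unit ball, $\tilde\varphi_k\ge\min\{\varphi_k,\psi_k\}$ for all $k$, and $\tilde\varphi_k\ge\psi_k$ for all $k$ with at most one exception;

(b) along one sequence $t\to0^+$, we have $\tilde\varphi_k(te)\le\psi_k(te)+\omega(t)$ for all $k$.

**Proof.** A *task* consists of an index $k$, a direction $y\in Y$, an order $r$, and a choice of lower or upper derivative. Assign tasks to the odd positive integers so that each task occurs infinitely often.

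Starting from $\delta_1=1$, choose $z_1,\delta_2,z_2,\delta_3,\dots$ in this order, with $0<2\delta_{\nu+1}<\|z_\nu\|<\delta_\nu/2$, as follows.

* For odd $\nu$, take $z_\nu/\|z_\nu\|$ within $1/\nu$ of $y$, and $\varphi_k(z_\nu)/\|z_\nu\|^r$ within $1/\nu$ of the derivative named by the task. Put $\chi_{k,\nu}:=\varphi_k$ and $\chi_{l,\nu}:=\psi_l$ for $l\ne k$.
* For even $\nu$, take $z_\nu\in\mathbb R_+e$ and put $\chi_{l,\nu}:=\psi_l$ for all $l$.

Each of $\|z_\nu\|$ and $\delta_{\nu+1}$ can be made arbitrarily small when it is chosen. Let $R_\nu:=\{x:\delta_{\nu+1}\le\|x\|\le\delta_\nu\}$. It suffices to find $\tilde\varphi_l\in\mathcal F$ with
$$
\chi_{l,\nu}\le\tilde\varphi_l\le\max\{\varphi_l,\psi_l\}\ \text{ on } R_\nu,\qquad
\tilde\varphi_l(z_\nu)=\chi_{l,\nu}(z_\nu). \tag{6}
$$
Indeed, (a) and (b) then hold, and $\tilde\varphi_l\sim\varphi_l$ by Proposition 2(a),(b).

In the Lipschitz case, let $\eta_\nu(x):=(1-2\|x-z_\nu\|/\|z_\nu\|)_+$ and put
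$$
\tilde\varphi_l:=\max\{\varphi_l,\psi_l\}-\sum_\nu\eta_\nu\,(\max\{\varphi_l,\psi_l\}-\chi_{l,\nu}).
$$
The summands have disjoint supports. They are uniformly Lipschitz because $\varphi_l(x)-\psi_l(x)=O(\|x\|)$. This gives (6).

In the convex case, first add $\omega(\|x\|)$ to every $\varphi_l$ and $\psi_l$; the statement allows this. The functions $\varphi_l$ and $\psi_l$ have the same directional derivative $h_l$, and both are now at least $h_l(x)+\omega(\|x\|)$. Let $\chi$ be either of them, and let $a$ be an affine function supporting $\chi$ at a point $x$ with $0<\|x\|\le1$. The slopes of these affine functions are bounded, and
$$
a(0)=2a(x/2)-a(x)\le2\chi(x/2)-\chi(x)\le2\omega(\|x\|/2)-\omega(\|x\|)<0.
$$
We can therefore take $z_\nu$ so small that $a(z_\nu)\le h_l(z_\nu)$ whenever $\delta_\nu\le\|x\|\le1$.

As $x\to0$, the slopes of $a$ accumulate only in the subdifferential of $\chi$ at $0$, whose support function is $h_l$. We can therefore take $\delta_{\nu+1}$ so small that $a(z_\nu)\le h_l(z_\nu)+\omega(\|z_\nu\|)$ whenever $\|x\|\le\delta_{\nu+1}$. Both choices are made for all $l$ at once.

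Let $\tilde\varphi_l$ be the supremum, over all $\nu$, of the affine functions supporting $\chi_{l,\nu}$ at points of $R_\nu$. It is finite and convex, and it satisfies the inequalities in (6). By the choices just made, no affine function coming from another annulus exceeds $\chi_{l,\nu}$ at $z_\nu$. This gives the equality in (6). $\square$

## 4. Multiobjective optimization

Consider the problem
$$
\min\{f(x):x\in S\},\qquad S:=\{x\in C: g_1(x)\le0,\dots,g_q(x)\le0\}, \tag{7}
$$
where $f=(f_1,\dots,f_p)$, $q\ge0$, and $C\subset\mathbb R^n$ is closed and contains $0$. We assume $f(0)=0$ and $g(0)=0$; continuous inactive constraints play no role locally. The problem is *unconstrained* if $q=0$ and $C=\mathbb R^n$. We write
$$
(\varphi_1,\dots,\varphi_{p+q}):=(f_1,\dots,f_p,g_1,\dots,g_q),\qquad
T^\circ(C):=\Sigma\setminus T(\mathbb R^n\setminus C).
$$
Thus $y\in T^\circ(C)$ means that every sequence tending to $0$ in direction $y$ eventually lies in $C$.

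By [1, Proposition 10], the definition in [3] can be stated as follows.

**Definition 5.** The origin is a *strict local Pareto minimizer of order $m$*, written $0\in\operatorname{StrL}(m,f,S)$, if there is $\alpha>0$ such that $\max_if_i(x)\ge\alpha\|x\|^m$ for all $x\in S$ near $0$.

**Definition 6.** A *twin* of problem (7) is a problem with the same set $C$ whose data satisfy $\tilde\varphi_k\sim\varphi_k$ for all $k$. Its objective and feasible set are denoted by $\tilde f$ and $\tilde S$.

A condition stated in terms of $C$ and the lower and upper derivatives of $f$ and $g$ at $0$ cannot distinguish between twins, whichever orders and directions it uses.

## 5. Necessary optimality conditions

For $\beta>0$, define
$$
B_i:=\{y\in\Sigma:\overline d^mf_i(y)\ge\beta\},\qquad
B_{p+j}:=\{y\in\Sigma:\overline d^rg_j(y)\ge0\text{ for all } r\}.
$$
These sets are closed. Define $A_k\subset B_k$ in the same way, with lower derivatives. We say that **(NC)** holds if, for some $\beta>0$,
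$$
T(C)\subset\bigcup_lB_l, \tag{8}
$$
$$
T^\circ(C)\subset A_k\cup\bigcup_{l\ne k}B_l\quad\text{for each } k=1,\dots,p+q. \tag{9}
$$
Up to the value of $\beta$, inclusion (8) is the condition of [1, Theorem 11(b)], with the constraints tested at all orders. Inclusion (9) is the additional requirement.

**Theorem 7.**

(a) If $0\in\operatorname{StrL}(m,f,S)$, then (NC) holds.

(b) If $f$ and $g$ are continuous and (NC) holds, then there is a continuous twin with $0\in\operatorname{StrL}(m,\tilde f,\tilde S)$.

(c) If, in addition, the problem is unconstrained and all $f_i$ are locally Lipschitz (respectively, convex), then this twin can be chosen locally Lipschitz (respectively, convex).

Consequently, in each of these classes, (NC) implies every necessary condition that depends only on $C$ and the derivatives at $0$.

**Proof.** (a) Take $\beta=\alpha$. Consider the $p+q$ strict inequalities $f_i(x)<\beta\|x\|^m$ and $g_j(x)<0$. They cannot all hold at a point of $C$ near $0$.

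If $y\notin B_l$, the $l$-th inequality holds eventually along every sequence tending to $0$ in direction $y$. If $y\notin A_k$, the $k$-th inequality holds along some such sequence. If (8) fails at $y$, we get a contradiction from a sequence in $C$. If (9) fails at $y$ for the index $k$, we get one from a sequence satisfying the $k$-th inequality.

(b) Put $\theta_k(x):=\beta\|x\|^m$ for $k\le p$, and $\theta_k(x):=\omega(\|x\|)$ for $k>p$. It suffices to construct a continuous twin such that
$$
\text{for each } x\in C\setminus\{0\}\text{ near } 0\text{, some } l\text{ satisfies }\tilde\varphi_l(x)>\tfrac12\theta_l(x). \tag{10}
$$

We first raise the data. Apply Proposition 2(c) to (8), obtaining sets $C^l$. Let $G_l:=\{0\}\cup C^l\cup\mathbb R_+B_l$, so that $T(G_l)=B_l$. Define $\psi_l(0):=0$ and
$$
\psi_l(x):=\varphi_l(x)+\Big(1-\frac{\operatorname{dist}(x,G_l)}{\|x\|^2}\Big)_+(\theta_l(x)-\varphi_l(x))_+ .
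$$
This function is continuous, $\varphi_l\le\psi_l\le\max\{\varphi_l,\theta_l\}$, and $\psi_l\ge\theta_l$ on $G_l$. If $x\to0$ in a direction outside $B_l$, then eventually $\psi_l(x)=\varphi_l(x)$. On $B_l$, we have $\overline d^r\theta_l\le\overline d^r\varphi_l$ for all $r$, by (1). Hence $\psi_l\prec\varphi_l$, the two functions have the same upper derivatives, and (10) holds for the functions $\psi_l$.

We now restore the lower derivatives. Let $(k_\nu,y_\nu)$ run through $\{1,\dots,p+q\}\times Y$, visiting each pair infinitely often. Fix $\nu$ and write $k=k_\nu$. There is a continuous function $\gamma_\nu$ with $\gamma_\nu(0)=0$ and
$$
\lim_{t\to0^+}\gamma_\nu(t)/t^r=\underline d^r\varphi_k(y_\nu)\quad\text{for all } r.
$$
Indeed, take $\gamma_\nu=\omega$ if all these derivatives vanish. Otherwise, let $c$ be the first nonzero one and let $s$ be its order. Take $\gamma_\nu(t)=ct^s$ if $c$ is finite, and $\gamma_\nu(t)=\pm t^{s-1/2}$ if $c=\pm\infty$.

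By (9), there are points $x\to0$ in direction $y_\nu$ at which one of the following holds:

1. $x\notin C$;
2. $\psi_l(x)>\frac12\theta_l(x)$ for some $l\ne k$;
3. $\min\{\psi_k(x),\gamma_\nu(\|x\|)\}>\frac12\theta_k(x)$.

The first alternative is available if $y_\nu\notin T^\circ(C)$. Otherwise, take $x$ on the ray through $y_\nu$. Then the second alternative holds if $y_\nu\in B_l$ with $l\ne k$, and the third holds for small $x$ if $y_\nu\in A_k$.

All three conditions are open. Hence we can choose balls $V_\nu$ with centers $z_\nu$, satisfying the hypotheses of Proposition 2(d) for all $\psi_l$, such that throughout $V_\nu$:

* one of the three alternatives holds;
* $x/\|x\|$ is within $1/\nu$ of $y_\nu$, and $|\gamma_\nu(\|x\|)|<1/\nu$;
* $\gamma_\nu(\|x\|)/\|x\|^r$ is within $1/\nu$ of $\underline d^r\varphi_k(y_\nu)$ for all $r\le\nu$.

Let $\eta_\nu:V_\nu\to[0,1]$ be continuous, equal to $1$ at $z_\nu$ and to $0$ on the boundary. On $V_\nu$, replace $\psi_k$ by $(1-\eta_\nu)\psi_k+\eta_\nu\gamma_\nu(\|\cdot\|)$, and leave the other functions unchanged. The resulting functions $\tilde\varphi_l$ are continuous. The three alternatives show that (10) is preserved.

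Suppose that points of the balls with $k_\nu=k$ tend to $0$ in direction $y$. Then the corresponding $y_\nu$ tend to $y$. By semicontinuity, every cluster value of $\underline d^r\varphi_k(y_\nu)$ lies in $[\underline d^r\varphi_k(y),\overline d^r\varphi_k(y)]$. Thus $\tilde\varphi_k\prec\varphi_k$. The upper derivatives are equal by Proposition 2(d). The values at the centers $z_\nu$ show that the lower derivatives are equal on $Y$, and hence on $\Sigma$.

(c) We may assume $\beta\le1$. Let $F_k:=\{x:f_k(x)<\frac\beta2\|x\|^m\}$. The set $T(F_k)$ is disjoint from $A_k$, so by (9) it is covered by the sets $B_l$ with $l\ne k$. Let $F_k^l$ be the sets given by Proposition 2(c). Apply Proposition 3(a) to $f_l$ and $\bigcup_{k\ne l}F_k^l$, obtaining $\psi_l\ge f_l$. Proposition 4 then gives a twin $\tilde f$ in the required class.

Let $x\ne0$ be small, and choose $k$ so that $\tilde f_l(x)\ge\psi_l(x)$ for all $l\ne k$. If $x\notin F_k$, then $\tilde f_k(x)\ge f_k(x)\ge\frac\beta2\|x\|^m$. Otherwise $x\in F_k^l$ for some $l\ne k$, and $\tilde f_l(x)\ge\frac\beta2\|x\|^m$. $\square$

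**Example 8.** Let $n=1$, $m=2$, $t_\nu:=1/\nu!$, and
$$
\varphi(x):=\sup_\nu\,(2t_\nu|x|-t_\nu^2).
$$
This function is convex, $0\le\varphi(x)\le x^2$, $\varphi(t_\nu)=t_\nu^2$, and $\varphi(t_\nu/2)\le t_\nu t_{\nu+1}$. Hence $\underline d^2\varphi(\pm1)=0$ and $\overline d^2\varphi(\pm1)=1$.

The unconstrained problem with $f=(\varphi,0)$ satisfies (8) but violates (9). So (NC) is strictly stronger than the condition of [1].

The problem with $f=(\varphi,\varphi)$ satisfies (NC), although $0\notin\operatorname{StrL}(2,f,\mathbb R)$. By Theorem 7(c), it has a convex twin for which $0$ is a strict local Pareto minimizer of order $2$.

## 6. Sufficient optimality conditions

We say that **(SC)** holds if, for every $y\in T(C)$,
$$
\underline d^mf_i(y)>0\ \text{ for some } i,\qquad\text{or}\qquad\underline d^rg_j(y)>0\ \text{ for some } j\text{ and } r.
$$
This is the condition of [1, Theorem 15] for problem (7), with the derivative of $g$ replaced by its lower derivatives of all orders.

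**Theorem 9.**

(a) If (SC) holds, then $0\in\operatorname{StrL}(m,f,S)$.

(b) If $f$ and $g$ are continuous and (SC) fails, then there is a continuous twin with $0\notin\operatorname{StrL}(m,\tilde f,\tilde S)$.

(c) If, in addition, the problem is unconstrained and all $f_i$ are locally Lipschitz (respectively, convex), then this twin can be chosen locally Lipschitz (respectively, convex).

Consequently, in each of these classes, every sufficient condition that depends only on $C$ and the derivatives at $0$ implies (SC).

**Proof.** (a) We argue as in [1]. If the conclusion fails, there are nonzero $x_\nu\in S$ tending to $0$ with $\max_if_i(x_\nu)<\|x_\nu\|^m/\nu$. A subsequence has a direction $y\in T(C)$, and (SC) fails at $y$.

(b) Suppose that (SC) fails at $e$. Put $\gamma_k(x):=\|x\|^{m+1/2}$ for $k\le p$, and $\gamma_k:=0$ for $k>p$. By (1), $\underline d^r\varphi_k(e)\le\underline d^r\gamma_k(e)$ for all $k$ and $r$.

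Choose distinct points $z_\nu\in C$ tending to $0$ in direction $e$. Surround them by balls satisfying the hypotheses of Proposition 2(d) for all $\varphi_k$. With $\eta_\nu$ as in the previous proof, put
$$
\tilde\varphi_k:=\varphi_k-\eta_\nu(\varphi_k-\gamma_k)_+
$$
on the $\nu$-th ball, and $\tilde\varphi_k:=\varphi_k$ elsewhere. These functions are continuous. Only the derivatives in direction $e$ can be affected, and $\min\{\varphi_k,\gamma_k\}\le\tilde\varphi_k\le\varphi_k$. Hence $\tilde\varphi_k\prec\varphi_k$, and Proposition 2(d) gives $\tilde\varphi_k\sim\varphi_k$. Finally, $z_\nu\in\tilde S$ and $\max_i\tilde f_i(z_\nu)\le\|z_\nu\|^{m+1/2}$.

(c) Apply Proposition 3(b) to each $f_i$ in the direction $e$, and then apply Proposition 4(b). $\square$

We can now weaken the differentiability assumption in the characterization [1, Theorem 17]. Call an index $i$ *undecided* at $y$ if $\underline d^mf_i(y)\le0<\overline d^mf_i(y)$.

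**Corollary 10.** Let $q=0$. Suppose that at most one index is undecided at each $y\in T^\circ(C)$, and that none is undecided at $y\in T(C)\setminus T^\circ(C)$. Then (NC), (SC) and $0\in\operatorname{StrL}(m,f,C)$ are equivalent.

**Proof.** Only the implication from (NC) to (SC) remains. Suppose that (NC) holds and (SC) fails at $y$. Then $y$ lies in no $A_k$, and every $k$ with $y\in B_k$ is undecided. Inclusion (8) gives one such $k$. If $y\in T^\circ(C)$, inclusion (9) gives a second. This contradicts the hypothesis. $\square$

The twin in Example 8 shows that two undecided indices cannot be allowed, even for convex objectives on the line.

## 7. The set of minimizers that can be certified

We now let the base point vary in an unconstrained problem. For continuous $f:\mathbb R^n\to\mathbb R^p$, let $Z(f)$ be the set of points $x$ such that $f(x+\cdot)-f(x)$ satisfies (SC) for some $m$. Compare the super-strict minimizers of [3,4] and [1, Theorem 14]. By Theorem 9, no sufficient condition that uses only the derivatives at the base point, and is valid for all continuous problems, can certify a point outside $Z(f)$.

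Let $D(n,p)$ be the supremum of the Hausdorff dimension of $Z(f)$ over all such $f$. If $p>n$, then $Z(f)$ can be all of $\mathbb R^n$, as the objectives $x_1,\dots,x_n,-x_1-\dots-x_n$ show.

**Theorem 11.** Let $2\le p\le n$.

(a) The set $Z(f)$ is contained in countably many Lipschitz hypersurfaces. In particular, it has measure zero, and $D(n,p)\le n-1$.

(b) $D(n,p)\ge n/2$. Moreover, $D(n,p)\ge nk/(k+1)$ for every positive integer $k$ with $p\ge k2^k\ln(2n)$. Both lower bounds hold already for Lipschitz maps.

**Proof.** (a) Fix a countable base of the topology of $\Sigma$, and let $x\in Z(f)$. By compactness, there are a rational $\delta>0$ and sets $O_1,\dots,O_p$ covering $\Sigma$, each a finite union of basic open sets, such that
$$
f_i(x+tv)>f_i(x)\quad\text{for } v\in O_i,\ 0<t<\delta.
$$
Thus $Z(f)$ is a countable union of sets $E$ on which $\delta,O_1,\dots,O_p$ are fixed and whose diameter is less than $\delta$.

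The Lusternik–Schnirelmann theorem [7, Theorem 2.1.1] states that, in a cover of $\Sigma$ by at most $n$ open sets, some set contains two antipodal points. So $O:=O_i\cap(-O_i)$ is nonempty for some $i$. If $x,x'\in E$ are distinct and $x'-x$ has its direction in $O$, then $f_i(x')>f_i(x)>f_i(x')$, which is impossible. Hence, for $e\in O$, the set $E$ is a Lipschitz graph over a subset of $e^\perp$. This graph extends to a Lipschitz hypersurface.

(b) We use a $p\times n$ matrix $(\sigma_{il})$ of signs in which any $k$ columns display all $2^k$ sign patterns in their rows. For $k=1$, two opposite rows suffice. For $p\ge k2^k\ln(2n)$, such a matrix exists by the standard random choice (cf. [8]), since the probability of failure is at most $(2n)^k(1-2^{-k})^p<1$. It suffices to derive $D(n,p)\ge nk/(k+1)$ from such a matrix.

The construction combines Cantor sets with restricted digits, similar to those in [9], with flat nonconstant functions of the kind introduced by Whitney [10].

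*The set.* Let $N\ge2$ be an integer, $b:=(4N)^{(k+1)/k}$, and $\lambda:=\log_b(2N)<k/(k+1)$. Let $E$ consist of the points with coordinates
$$
x_l=\sum_{j\ge1}2a_{jl}b^{-j},\qquad a_{jl}\in\{0,\dots,N-1\}.
$$
This compact set is the disjoint union of $N^n$ copies of itself scaled by $1/b$. Its dimension is therefore $n\log_bN$, which tends to $nk/(k+1)$ as $N\to\infty$.

If the digits of $x_l$ and $x_l'$ first differ at level $j$, then $b^{-j}\le|x'_l-x_l|\le b^{\lambda-j}$, and $x'_l-x_l$ has the sign of the digit difference. For distinct $x,x'\in E$, let $(j,l)$ be the lexicographically first position at which their digits differ. We call $l$ the *leading coordinate* of the chord $x'-x$.

*Directions of chords.* For $y\in\Sigma$, let $J(y)$ be the set of $l$ for which some sequence of chords with leading coordinate $l$ has directions tending to $y$. We claim that
$$
y_l\ne0\ \text{ for } l\in J(y),\qquad|J(y)|\le k. \tag{11}
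$$
Let $l\in J(y)$. Multiply each of the corresponding chords by its factor $b^j$ and pass to a convergent subsequence. The limit is a vector $w=cy$, with $c>0$, such that:

* $|w_l|\ge1$, and $|w_{l'}|\le b^\lambda$ for all $l'$;
* $|w_{l'}|\le b^{\lambda-1}$ for $l'<l$;
* $\log_b|w_{l'}|\in\mathbb Z+[0,\lambda]$ whenever $w_{l'}\ne0$.

In particular, $y_l\ne0$. For real $\tau$, let $\kappa(\tau)$ be the least index $l'$ maximizing $\lfloor\tau+\log_b|y_{l'}|\rfloor$ among the nonzero coordinates of $y$. The function $\kappa$ has period $1$. By the three properties, it equals $l$ on the interval $[\log_bc,\log_bc+1-\lambda)$. Thus distinct elements of $J(y)$ occupy disjoint arcs of $\mathbb R/\mathbb Z$, each of length $1-\lambda>1/(k+1)$. This proves (11).

*The objectives.* On $E$, put
$$
u_i(x):=c_0\sum_{j,l}\sigma_{il}a_{jl}b^{-2(nj+l)},\qquad c_0>0.
$$
In the difference $u_i(x')-u_i(x)$, the first nonzero term is at least twice as large as all later terms together. The difference therefore has the sign of $\sigma_{il}(x'_l-x_l)$, where $l$ is the leading coordinate. Its absolute value lies between two positive constant multiples of $\|x'-x\|^{2n}$.

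Choose $c_0$ so that each $u_i$ is $\frac14$-Lipschitz, and define the Lipschitz extension
$$
f_i(z):=\min_{x''\in E}\{u_i(x'')+\|z-x''\|\}. \tag{12}
$$
Let $x\in E$, and let $x'\in E$ be nearest to $z$. For every $x''\in E$ we have $\|x''-x'\|\le2\|z-x''\|$. Hence
$$
f_i(z)-f_i(x)\ge u_i(x')-u_i(x)+\tfrac12\|z-x'\|,\qquad\|x'-x\|\le2\|z-x\|. \tag{13}
$$

Given $y\in\Sigma$, use (11) to choose $i$ with $\sigma_{il}y_l>0$ for all $l\in J(y)$. Let $z-x\to0$ in direction $y$, and pass to a subsequence along which $\|z-x'\|/\|z-x\|$ converges.

If the limit is positive, (13) shows that $(f_i(z)-f_i(x))/\|z-x\|^{2n}\to\infty$. If the limit is zero, then $(x'-x)/\|z-x\|\to y$. The leading coordinate of $x'-x$ then lies eventually in $J(y)$, so $u_i(x')-u_i(x)$ is positive. By (13), the same quotient has a positive lower limit.

Hence the lower derivative of $f_i$ of order $2n$ at $x$ in direction $y$ is positive. Therefore $E\subset Z(f)$. $\square$

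Thus the upper bound $n-1$ is always correct within a factor of $2$. It is asymptotically sharp when $n\to\infty$ and $p/\ln n\to\infty$. It is attained for $p=n$: add $|x_n|$ to each of $x_1,\dots,x_{n-1},-x_1-\dots-x_{n-1}$. We have not determined the exact value of $D(n,p)$ for $2\le p<n$.

**Example 12.** The bound in Theorem 11(a) does not hold for the strict minimizers themselves. Let $n\ge2$. Let $P\subset[0,1]$ be the Cantor set of measure $1/2$ obtained by removing middle intervals of length $4^{-j}$ at step $j$. Put $E:=P^n$, and let $a_{jl}\in\{0,1\}$ be the addresses of the coordinates of $x\in E$. Define
$$
u_1(x):=c_0\sum_{j,l}a_{jl}4^{-(nj+l)},\qquad u_2:=-u_1.
$$
If two addresses first differ at level $j$, then $4^{-j}\le\|x'-x\|\le\sqrt n\,2^{1-j}$, while $|u_1(x')-u_1(x)|$ is comparable to $4^{-nj}$. For small $c_0>0$, the functions $u_i$ are therefore $\frac14$-Lipschitz, and $|u_1(x')-u_1(x)|\ge c\|x'-x\|^{2n}$ with $c>0$.

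Define $f$ by (12). By (13), every point of $E$ is a strict local Pareto minimizer of order $2n$. The set $E$ has positive measure. Yet, by Theorems 9(c) and 11(a), at almost every point of $E$ and for every $m$, the problem has a locally Lipschitz twin for which that point is not a strict local Pareto minimizer of order $m$.
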